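\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Pair Screening: Efficient Learning of Ising Models\\ at the Minimax Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, how many i.i.d.\ samples are needed to reconstruct the graph of an Ising model on $p$ spins with failure probability $\delta$. For zero field, maximum degree $d\ge3$ and coupling intensities between $\alpha$ and $\beta$, the answer is $e^{4\beta(d-1)}\max(1,\alpha^{-2})\ln(p/\delta)$. For models of $\ell_1$-width $\gamma$, with external fields and no bound on the degree, estimating every coupling to a small accuracy $\epsilon$ takes $e^{4\gamma}\epsilon^{-2}\ln(p/\delta)$ samples. The upper bounds are attained in polynomial time by an estimator that screens two spins at once. They improve on earlier guarantees, including those for computationally unrestricted estimators. The lower bounds double the leading constant in the best previous exponent.
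\end{abstract}

\section{Introduction}

The graph of an Ising model records which of its binary variables interact directly. Recovering this graph from samples is a basic problem in statistics, machine learning and statistical physics. It becomes harder as the interactions grow stronger, because the fluctuations that reveal the edges become rare. The number of samples is known to grow exponentially with the interaction strength, but the constant in the exponent has remained undetermined.

Chow and Liu \cite{CL} solved the problem for trees. Ravikumar, Wainwright and Lafferty \cite{RWL} treated graphs with cycles by logistic regression, under an incoherence assumption. Bresler, Mossel and Sly \cite{BMS} handled all bounded-degree graphs by searching over neighborhoods. Bresler \cite{B} replaced the search by a greedy procedure whose sample size is doubly exponential in the degree.

A singly exponential guarantee in polynomial time was obtained by Vuffray, Misra, Lokhov and Chertkov \cite{VMLC}. For $p$ spins, maximum degree $d$ and coupling intensities in $[\alpha,\beta]$, their Regularized Interaction Screening Estimator (RISE) uses
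\[
O\big(\max(d,\alpha^{-2})\,d^3e^{6\beta d}\ln p\big)
\]
samples. Pseudo-likelihood obeys a similar bound with $e^{8\beta d}$ \cite{LVMC}. Klivans and Meka \cite{KM} replaced the degree bound by a bound on the width $\gamma$, the largest total intensity at a node, which is at most $\beta d$ in zero field. Their sample size is $e^{O(\gamma)}\alpha^{-4}\ln p$ up to lower-order factors. It was refined in \cite{WSD,VML}, the bound of \cite{VML} being $O(\gamma^2(1+\gamma)^2e^{8\gamma}\alpha^{-4}\ln p)$.

Smaller exponents are available when computation is unrestricted. Santhanam and Wainwright \cite{SW} state a bound $O(\gamma^2e^{4\gamma}\alpha^{-4}\ln p)$ for an exhaustive search. The closest result to ours is due to Chen, Zhu, Zhu, Wang and Zhang \cite[Thm.~1]{SLIDE}. They show that pseudo-likelihood with a cardinality constraint needs $O(d\,e^{4\gamma}\alpha^{-2}\ln p)$ samples for large $p$. Their optimization problem is non-convex, and the guarantee for their polynomial-time solver requires additional assumptions on the correlations. In the other direction, the lower bound of \cite{SW} grows as $e^{\beta d}$. Gangrade, Nazer and Saligrama \cite{GNS} raised it to $e^{2\beta(d-3)}$, up to powers of $d$.

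In this paper we close the gap. The minimax sample complexity is of order $e^{4\beta(d-1)}\max(1,\alpha^{-2})\ln p$ for every $d\ge3$. In terms of the width it is of order $e^{4\gamma}\alpha^{-2}\ln p$ for small $\alpha$. Only universal constants separate the upper and lower bounds, and the estimator runs in polynomial time without any assumption on correlations. Our lower bound also shows that an $e^{2\beta d}$ upper bound stated in the literature for known couplings cannot hold as written.

Several of our tools come from earlier work. Cancelling a Gibbs factor with an exponential weight is the screening idea of \cite{VMLC}, from which we also take a quadratic lower bound on the exponential. Viewing a coupling as a conditional odds ratio, with two nuisance functions defined relative to a reference state, follows \cite{Chen,TRR}; see \cite{GT} for doubly robust inference in high dimensions. Fitting nuisance functions on a separate sample is standard in debiased estimation \cite{DML}. Our first-stage loss is a variant of the calibration loss of \cite{Tan} and of the variational objective of \cite{NWJ}. Our second stage is related in spirit to balancing weights \cite{Zub}. Cliques were used for lower bounds in \cite{SW,GNS}. The new ingredients are a second stage that prevents any polynomial loss in $d$ or $\gamma$, and a family of models that can be told apart only when two cliques are excited simultaneously.

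Section~\ref{sec:main} defines the estimator and states the theorems, and Section~\ref{sec:analysis} proves them. Section~\ref{sec:example} works out a six-spin example and explains the conflict just mentioned. Section~\ref{sec:conclusion} lists limitations and open questions.

\section{Main Results}\label{sec:main}

Let $G=(V,E)$ be a graph on $V=\{1,\dots,p\}$ with $p\ge2$. An Ising model on $G$ is the distribution
\begin{equation}
\mu(\underline\sigma)=\frac1Z\exp\Big(\sum_{(i,j)\in E}\theta^*_{ij}\sigma_i\sigma_j+\sum_{i\in V}h^*_i\sigma_i\Big),\qquad \underline\sigma\in\{-1,+1\}^p .
\end{equation}
The couplings $\theta^*_{ij}$ are non-zero on $E$ and are set to zero elsewhere. We write $\gamma_u=|h_u^*|+\sum_i|\theta^*_{ui}|$ and call $\max_u\gamma_u$ the \emph{width} of the model.

\subsection{Sample Complexity of Structure Learning}

Let $\mathcal I(p,d,\alpha,\beta)$ be the class studied in \cite{VMLC}: zero-field models of maximum degree at most $d$ with $\alpha\le|\theta^*_{ij}|\le\beta$ on every edge. The \emph{sample complexity} of a class is the least $n$ for which some estimator, given $n$ i.i.d.\ samples from any model in the class, returns $E$ with probability at least $1-\delta$.

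Our upper bounds are expressed through a single parameter. We call a model \emph{$\Gamma$-bounded} if
\begin{equation}\label{eq:bounded}
\gamma_u\le\tfrac34\Gamma\quad\text{for all }u\in V,\qquad
\gamma_u+\gamma_v-2|\theta^*_{uv}|\le\Gamma\quad\text{for all }(u,v)\in E.
\end{equation}
The second quantity is the total intensity that acts on an edge from outside. A model of width at most $\gamma$ is $2\gamma$-bounded. A model in $\mathcal I(p,d,\alpha,\beta)$ with $d\ge3$ is $2\beta(d-1)$-bounded, because then $d\le\frac32(d-1)$.

\subsection{Pair Screening Estimator}

The Pair Screening Estimator (PSE) has two parameters, $\Gamma\ge8$ and $\epsilon\in(0,1]$. It splits the data into two halves of $\lfloor n/2\rfloor$ samples, with empirical averages $\Eh_1$ and $\Eh_2$, and treats each pair $\{u,v\}$ separately.

Let the \emph{reference state} $(s,t)$ be a most frequent value of $(\sigma_u,\sigma_v)$ in the first half. Let $D_0,D_u,D_v,D_{uv}$ be the indicators that $(\sigma_u,\sigma_v)$ equals
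\[
(s,t),\qquad(-s,t),\qquad(s,-t),\qquad(-s,-t),
\]
respectively. Collect a constant and the other spins in $x=(1,(\sigma_i)_{i\ne u,v})\in\{-1,+1\}^{p-1}$. We identify a vector $g\in\mathbb R^{p-1}$ with the function $g(x)=\langle g,x\rangle$, so that $|g(x)|\le\|g\|_1$. We write $z_+=\max(z,0)$.

The first stage learns the effect of flipping one spin. For $w\in\{u,v\}$, let $\widehat f_w$ minimize the convex function
\begin{equation}\label{eq:stage1}
\mathcal S_w(g)=\Eh_1[D_0\,g]+2\Big(\Eh_1[D_we^{-g}]-\Eh_1[D_0]\Big)_+
\qquad\text{over }\|g\|_1\le\tfrac32\Gamma .
\end{equation}

The second stage uses the samples in which both spins are flipped. For $c\in\mathbb R$ put
\[
W_c=e^{-\widehat f_u-\widehat f_v-c},\qquad \Lambda=6e^{2\Gamma},\qquad
K=\Big\{\xi\in\mathbb R^{p-1}:\ \|\xi\|_1\le48,\ \ \Eh_2[D_0(\xi+\xi^2)]\le\frac{\epsilon}{30}\Big\},
\]
and define the \emph{pair screening function}
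\begin{equation}\label{eq:psi}
\begin{split}
\Psi(c)={}&\min_{\xi\in K}\Eh_2\big[D_{uv}\min(W_c,\Lambda)\,(1-\xi)_+\big]-\Eh_2[D_0]\\
&+300\cdot\one\{c<0\}\;\Eh_2\big[D_0\one\{W_c>\Lambda\}\big].
\end{split}
\end{equation}
Each term is non-increasing in $c$. Let $\widehat J$ be the smallest $c\in\epsilon\mathbb Z\cap[-4\Gamma,4\Gamma]$ with $\Psi(c)<0$, or zero if there is none. The estimates of the coupling and of the edge set are
\begin{equation}
\widehat\theta_{uv}=\frac{st\,\widehat J}{4},\qquad
\widehat E=\big\{(u,v):|\widehat\theta_{uv}|\ge\epsilon/2\big\}.
\end{equation}
All minimizations need only be carried out to additive accuracy $1/n$ in the objective.

The motivation for \eqref{eq:psi} is as follows. If the first stage were exact, $\E[D_{uv}W_c]$ would equal $\E[D_0]$ precisely at $c=4st\theta^*_{uv}$. The first stage is accurate only on average, and it can give far too much weight to rare configurations. The factor $(1-\xi)_+$ is able to delete those configurations. Since $\xi$ ranges over a ball of \emph{constant} radius, this freedom costs only a constant factor in the sample size. The cap $\Lambda$ controls the variance, and the last term compensates for the cap when $u$ and $v$ are not adjacent.

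\begin{thm}[Entrywise Error of PSE]\label{th:error}
There is a universal constant $C$ with the following property. Let $\Gamma\ge8$, $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$. Given
\begin{equation}\label{eq:n}
n\ge C\,\frac{e^{2\Gamma}}{\epsilon^2}\ln\frac p\delta
\end{equation}
i.i.d.\ samples from a $\Gamma$-bounded Ising model, PSE runs in time polynomial in $n$ and $p$, and with probability at least $1-\delta$,
\[
\max_{u\ne v}|\widehat\theta_{uv}-\theta^*_{uv}|<\epsilon/2 .
\]
In particular, $O(e^{4\gamma}\epsilon^{-2}\ln(p/\delta))$ samples suffice for all models of width at most $\gamma$.
\end{thm}

\begin{thm}[Structure Learning with PSE]\label{th:structure}
There is a universal constant $C'$ with the following property. Let $d\ge3$, $0<\alpha\le\beta$ and $\delta\in(0,\frac12]$. For every model in $\mathcal I(p,d,\alpha,\beta)$, PSE with $\Gamma=\max(8,2\beta(d-1))$ and $\epsilon=\min(\alpha,1)$ satisfies $\Prob[\widehat E=E]\ge1-\delta$ whenever
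\[
n\ge C'\,e^{4\beta(d-1)}\max(1,\alpha^{-2})\ln\frac p\delta .
\]
For models of width at most $\gamma$ whose non-zero couplings have intensity at least $\alpha$, the same holds with $\gamma$ in place of $\beta(d-1)$.
\end{thm}

Neither bound can be improved by more than a constant factor.

\begin{thm}[Matching Lower Bounds]\label{th:lower}
There is a universal constant $c_0>0$ such that the following hold for all $\delta\in(0,\frac1{10}]$.
\begin{enumerate}
\item[(a)] Let $d\ge2$, $p\ge2d$ and $0<\alpha\le\beta$. An estimator that returns $E$ with probability at least $1-\delta$ on every model in $\mathcal I(p,d,\alpha,\beta)$ needs
\[
n\ge c_0\,e^{4\beta(d-1)}\max(1,\alpha^{-2})\ln\frac p\delta .
\]
\item[(b)] Let $p\ge4$ and $0<\epsilon\le\min(\gamma/2,1)$. Consider the zero-field models of width at most $\gamma$ and degree at most two whose non-zero couplings are at least $\epsilon$. An estimator that, on each of them and with probability at least $1-\delta$, returns $E$ needs
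\[
n\ge c_0\,e^{4\gamma}\epsilon^{-2}\ln\frac p\delta .
\]
So does an estimator that returns all couplings with error less than $\epsilon/2$.
\end{enumerate}
\end{thm}

The proofs are completed in Subsection~\ref{sec:proofs}. For $d\ge3$, $p\ge2d$ and $\delta\le\frac1{10}$, the sample complexity of $\mathcal I(p,d,\alpha,\beta)$ is therefore
\[
\Theta\Big(e^{4\beta(d-1)}\max(1,\alpha^{-2})\ln\frac p\delta\Big),
\]
uniformly in all five parameters. This is smaller than the bound for RISE \cite[Thm.~2]{VMLC} by a factor of order at least $d^3e^{2\beta d+4\beta}$. For the classes of \cite{SW,SLIDE}, which bound both the width and the degree, the sample complexity is $\Theta(e^{4\gamma}\alpha^{-2}\ln(p/\delta))$ for every degree bound $d\ge2$, provided that $p\ge4$ and $\alpha\le\min(\gamma/2,1)$.

PSE does not require knowledge of $\beta$, $d$ or $\gamma$. Property \eqref{eq:bounded} is preserved when $\Gamma$ increases, so one can use the largest $\Gamma$ that \eqref{eq:n} allows for the available $n$.

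\section{Analysis}\label{sec:analysis}

Until the end of Subsection~\ref{sec:sign} we fix a $\Gamma$-bounded model and a pair $\{u,v\}$, and we assume \eqref{eq:n} with $C=10^{23}$. No effort is made to optimize constants. Put
\[
L=\ln\frac p\delta,\qquad \zeta=e^{\Gamma}\sqrt{L/n},\qquad \eta=10^{-6}\epsilon,\qquad M=\Gamma/8\ge1 .
\]
Then $2\cdot10^5\,\zeta\le\eta$. The symbol $\E$ denotes expectation over a fresh sample, with everything computed from the data held fixed. For a function $F$ of $x$ we write
\[
\nu(F)=\E[D_0F],\qquad \pi=\nu(1).
\]

Let $H_w(x)=h^*_w+\sum_{i\ne u,v}\theta^*_{wi}\sigma_i$ for $w\in\{u,v\}$. Starting from the reference state, flipping no spin, $u$, $v$, or both changes $\ln\mu$ by
\[
f_0=0,\quad f_u=-2s(H_u+t\theta^*_{uv}),\quad f_v=-2t(H_v+s\theta^*_{uv}),\quad f_{uv}=-2sH_u-2tH_v .
\]
Consequently $f_{uv}=f_u+f_v+J$, where $J=4st\theta^*_{uv}$. For each $x$, the probabilities of the four states of the pair are proportional to $e^{f_0},e^{f_u},e^{f_v},e^{f_{uv}}$. This gives the \emph{screening identity}
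\begin{equation}\label{eq:screen}
\E[D_we^{-f_w}F]=\nu(F)\qquad\text{for every }F=F(x)\text{ and every label }w\in\{0,u,v,uv\}.
\end{equation}
From \eqref{eq:bounded} we obtain
\begin{equation}\label{eq:norms}
\|f_u\|_1,\ \|f_v\|_1\le\tfrac32\Gamma,\qquad |J|\le3\Gamma,\qquad
\|f_{uv}\|_1\le2\Gamma\ \text{ if }(u,v)\in E .
\end{equation}
The error of the first stage is $\Delta=(f_u-\widehat f_u)+(f_v-\widehat f_v)$. It satisfies
\begin{equation}\label{eq:W}
\|\Delta\|_1\le6\Gamma=48M,\qquad W_c=e^{-f_{uv}}\,e^{J-c+\Delta}.
\end{equation}

Two conditions control the error of PSE. The first asks that $\Delta$ be small on average.

\begin{condition}\label{cond:first}
We have $\pi\ge\frac15$ and $|\nu(\Delta)|+e^M\nu(\Delta^2)\le\eta$.
\end{condition}

The second asks that certain averages over the second half be accurate. To state it, let
\[
c_\pm=J\pm\epsilon,\qquad \bar\Delta=\max(-1,\min(\Delta,1)),\qquad
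\varphi=\min\big(e^{\epsilon}(1+\bar\Delta),\ \Lambda e^{f_{uv}}\big),
\]
\[
U=D_{uv}\min(W_{c_+},\Lambda)\,(1-\Delta/M)_+ .
\]
Note that $0\le\varphi\le2e<6$.

\begin{condition}\label{cond:second}
We have $|\Eh_2[X]-\E[X]|\le\eta$ for each of the following variables $X$, where $i$ and $j$ range over the coordinates of $x$:
\[
D_0x_ix_j,\qquad D_0\one\{W_{c_\pm}>\Lambda\},\qquad U,\qquad D_{uv}e^{-f_{uv}}\varphi\,x_i .
\]
\end{condition}

Since $x$ has a constant coordinate, the products $x_ix_j$ include all monomials of degree at most two.

\begin{prop}\label{prop:main}
If Conditions \ref{cond:first} and \ref{cond:second} hold, then $|\widehat\theta_{uv}-\theta^*_{uv}|<\epsilon/2$.
\end{prop}

Subsection~\ref{sec:conc} shows that both conditions hold with high probability. Subsection~\ref{sec:sign} proves the proposition, and Subsection~\ref{sec:hard} constructs the models used for the lower bounds.

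\subsection{Concentration of Screened Averages}\label{sec:conc}

Screened variables can be large, but their first absolute moments are bounded. The following form of Bernstein's inequality takes advantage of this.

\begin{lem}\label{lem:bern}
Let $k\in\{1,2\}$, and let $X$ be a function of one sample, chosen independently of the $k$-th half of the data. Suppose that $\E|X|\le b$ and $|X|\le bR$, where $1\le R\le e^{2\Gamma}$. Then, with probability at least $1-2e^{-8L}$,
\[
|\Eh_k[X]-\E[X]|\le15\,b\sqrt{RL/n}.
\]
\end{lem}

\begin{proof}
We have $\E[X^2]\le b^2R$ and $|X-\E X|\le2bR$. Put $y=8L$ and $m=\lfloor n/2\rfloor$, so that $m\ge n/3\ge Ry$. By Bernstein's inequality, with probability at least $1-2e^{-y}$ the deviation is at most
\[
b\sqrt{\frac{2Ry}m}+\frac{4bRy}{3m}\le3b\sqrt{\frac{Ry}{m}}\le15\,b\sqrt{\frac{RL}n}.\qedhere
\]
\end{proof}

The first stage involves only single flips, whose weights are at most $e^{3\Gamma/2}$. The sample size is of order $e^{2\Gamma}$, so there is exponential room to spare. This room absorbs both the factor $e^M$ and all powers of $\Gamma$.

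\begin{lem}\label{lem:first}
Condition \ref{cond:first} holds with probability at least $1-24p^2e^{-8L}$.
\end{lem}

\begin{proof}
Put $\tau=15e^{-\Gamma/4}\zeta$, and note that $1/n\le\tau\le\frac1{20}$. By \eqref{eq:screen} and \eqref{eq:norms}, Lemma~\ref{lem:bern} applies to $D_we^{-f_w}x_ix_j$ with $b=1$ and $R=e^{3\Gamma/2}$, for each $w\in\{0,u,v\}$ and each of the four possible reference states. There are at most $12p^2$ such variables. With the stated probability, the selected reference state thus satisfies
\begin{equation}\label{eq:moments}
\big|\Eh_1[D_we^{-f_w}x_ix_j]-\nu(x_ix_j)\big|\le\tau
\qquad\text{for all }i,j\text{ and }w\in\{0,u,v\}.
\end{equation}
Since $\Eh_1[D_0]\ge\frac14$, this gives $\pi\ge\frac15$.

Fix $w\in\{u,v\}$ and put $A=f_w-\widehat f_w$, so that $\|A\|_1\le3\Gamma$. Define
\[
a_1=\nu(A),\qquad a_2=\frac{\nu(A^2)}{2+3\Gamma}\ge0 .
\]
The vector $f_w$ is feasible in \eqref{eq:stage1}, and \eqref{eq:moments} gives $\mathcal S_w(f_w)\le\Eh_1[D_0f_w]+4\tau$. Since $\mathcal S_w(\widehat f_w)\le\mathcal S_w(f_w)+\tau$, we get
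\begin{equation}\label{eq:basic}
-\Eh_1[D_0A]+2\Big(\Eh_1[D_we^{-f_w}e^{A}]-\Eh_1[D_0]\Big)_+\le5\tau .
\end{equation}
We use the inequality $e^z\ge1+z+z^2/(2+|z|)$, valid for all real $z$ \cite[proof of Lemma~5]{VMLC}. It gives $e^A\ge1+A+A^2/(2+3\Gamma)$. Expanding into monomials and applying \eqref{eq:moments}, we find
\[
\Eh_1[D_we^{-f_w}e^A]-\Eh_1[D_0]\ge a_1+a_2-(2+6\Gamma)\tau,
\qquad \Eh_1[D_0A]\le a_1+3\Gamma\tau .
\]
Substitution into \eqref{eq:basic} yields
\[
a_2+|a_1+a_2|=-a_1+2(a_1+a_2)_+\le(9+15\Gamma)\tau\le17\Gamma\tau .
\]
Hence $|\nu(A)|\le17\Gamma\tau$ and $\nu(A^2)\le68\Gamma^2\tau$.

Combining $w=u$ and $w=v$ gives $|\nu(\Delta)|\le34\Gamma\tau$ and $\nu(\Delta^2)\le272\Gamma^2\tau$. Finally, $\Gamma^2e^{-\Gamma/8}\le35$, so
\[
|\nu(\Delta)|+e^M\nu(\Delta^2)\le306\,\Gamma^2e^{\Gamma/8}\tau
=4590\,\Gamma^2e^{-\Gamma/8}\zeta\le2\cdot10^5\,\zeta\le\eta .\qedhere
\]
\end{proof}

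Condition \ref{cond:first} does not keep $\nu(e^{\Delta})$ close to $\pi$. The next lemma shows that the factor $(1-\Delta/M)_+$ repairs this.

\begin{lem}\label{lem:hinge}
Under Condition \ref{cond:first}, $\E[U]\le e^{-\epsilon}\pi+\eta$.
\end{lem}

\begin{proof}
For all real $z$,
\begin{equation}\label{eq:hinge}
e^z(1-z/M)_+\le1+(1-1/M)z+e^Mz^2 .
\end{equation}
Indeed, for $z\ge M$ the left side vanishes and the right side is positive. For $z\le M$, apply Taylor's theorem at zero to $e^z(1-z/M)$, whose second derivative $e^z(M-2-z)/M$ never exceeds $e^{M-3}/M$. Now \eqref{eq:screen}, \eqref{eq:W} and \eqref{eq:hinge} give
\[
\E[U]\le e^{-\epsilon}\,\nu\big(e^\Delta(1-\Delta/M)_+\big)
\le e^{-\epsilon}\big(\pi+|\nu(\Delta)|+e^M\nu(\Delta^2)\big).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:second}
Given any first half of the data that satisfies Condition \ref{cond:first}, Condition \ref{cond:second} holds with probability at least $1-4p^2e^{-8L}$.
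\end{lem}

\begin{proof}
The condition lists at most $(p-1)^2+3+(p-1)\le2p^2$ variables, all determined by the model and the first half. Those containing $D_0$ are bounded by one. By \eqref{eq:W} we have $0\le U\le49\Lambda$, and Lemma~\ref{lem:hinge} gives $\E[U]\le2$. The variables $D_{uv}e^{-f_{uv}}\varphi x_i$ are bounded by $\Lambda$, and by \eqref{eq:screen} their first absolute moment is $\nu(\varphi)\le6$. So Lemma~\ref{lem:bern} applies to every listed variable with $b=300$ and $R=e^{2\Gamma}$. The resulting deviation is $4500\,\zeta\le\eta$, and a union bound finishes the proof.
\end{proof}

\subsection{Sign Change of the Pair Screening Function}\label{sec:sign}

This subsection is deterministic, and both conditions are assumed throughout. Condition~\ref{cond:second} implies
\begin{equation}\label{eq:K}
\big|\Eh_2[D_0(\xi+\xi^2)]-\nu(\xi+\xi^2)\big|\le(48+48^2)\eta=2352\,\eta
\qquad\text{whenever }\|\xi\|_1\le48 .
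\end{equation}
To bound $\Psi$ from above, it is enough to exhibit one good choice of $\xi$.

\begin{lem}\label{lem:upper}
$\Psi(c_+)\le-\epsilon/20$.
\end{lem}

\begin{proof}
Take $\xi=\Delta/M$. By \eqref{eq:W}, $\|\xi\|_1\le48$. Condition~\ref{cond:first} and \eqref{eq:K} give $\Eh_2[D_0(\xi+\xi^2)]\le2353\eta\le\epsilon/30$, so $\xi\in K$. By Lemma~\ref{lem:hinge}, the minimum in \eqref{eq:psi} is therefore at most $\Eh_2[U]\le e^{-\epsilon}\pi+2\eta$.

The last term of \eqref{eq:psi} is present only if $c_+<0$. In that case $J\ne0$, so $(u,v)$ is an edge, and \eqref{eq:norms} and \eqref{eq:W} give $W_{c_+}\le e^{2\Gamma+\Delta}$. Thus $W_{c_+}>\Lambda$ forces $\Delta>1$, and the last term is at most $300(\nu(\Delta^2)+\eta)\le600\eta$. Altogether,
\[
\Psi(c_+)\le-(1-e^{-\epsilon})\pi+603\eta\le-\frac{\epsilon}{10}+603\eta\le-\frac\epsilon{20}.\qedhere
\]
\end{proof}

The bound from below must hold for every $\xi\in K$. We obtain it by passing to a smaller objective that is affine in $\xi$.

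\begin{lem}\label{lem:lowerpsi}
$\Psi(c_-)\ge\epsilon/20$.
\end{lem}

\begin{proof}
Fix $\xi\in K$. Since $e^\Delta\ge1+\bar\Delta$, equation \eqref{eq:W} gives $\min(W_{c_-},\Lambda)\ge e^{-f_{uv}}\varphi\ge0$. The function $1-\xi$ has $\ell_1$-norm at most $49$. Condition~\ref{cond:second} and \eqref{eq:screen} therefore yield
\begin{equation}\label{eq:l1}
\Eh_2\big[D_{uv}\min(W_{c_-},\Lambda)(1-\xi)_+\big]
\ge\Eh_2\big[D_{uv}e^{-f_{uv}}\varphi\,(1-\xi)\big]
\ge\nu\big(\varphi(1-\xi)\big)-49\eta .
\end{equation}

Next we remove the cap from $\varphi$. Let $I=\one\{c_-<0\}\one\{W_{c_-}>\Lambda\}$. We claim that
\[
0\le e^\epsilon(1+\bar\Delta)-\varphi\le6I .
\]
The difference always lies in $[0,6]$, and it is non-zero only when $\Lambda e^{f_{uv}}<e^\epsilon(1+\bar\Delta)$. If $(u,v)$ is an edge this never happens, because $\Lambda e^{f_{uv}}\ge6$ by \eqref{eq:norms}. If $(u,v)$ is not an edge, then $c_-=-\epsilon<0$, and the inequality implies $\Lambda<e^{-f_{uv}}e^{\epsilon+\Delta}=W_{c_-}$. This proves the claim. As $1-\xi\le49$, it follows that
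\begin{equation}\label{eq:l2}
\nu\big(\varphi(1-\xi)\big)\ge e^\epsilon\,\nu\big((1+\bar\Delta)(1-\xi)\big)-300\,\nu(I).
\end{equation}

Pointwise we have $\bar\Delta\ge\Delta-\Delta^2$ and $\bar\Delta\xi\le\Delta^2+\xi^2$. Hence
\[
(1+\bar\Delta)(1-\xi)\ge1+\Delta-2\Delta^2-(\xi+\xi^2).
\]
Using Condition~\ref{cond:first}, the bound $e^M\ge2$, the definition of $K$ and \eqref{eq:K}, we get
\begin{equation}\label{eq:l3}
\nu\big((1+\bar\Delta)(1-\xi)\big)\ge\pi-\frac\epsilon{30}-2353\eta .
\end{equation}

The last term of \eqref{eq:psi} is at least $300\nu(I)-300\eta$, and $\Eh_2[D_0]\le\pi+\eta$. Combining these facts with \eqref{eq:l1}--\eqref{eq:l3} gives
\[
\Psi(c_-)\ge(e^\epsilon-1)\pi-e^\epsilon\Big(\frac\epsilon{30}+2353\eta\Big)-350\eta
\ge\frac\epsilon5-\frac\epsilon{10}-7500\eta\ge\frac\epsilon{20}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
The function $\Psi$ is non-increasing, and it is computed with error at most $1/n<\epsilon/20$. By Lemmas \ref{lem:upper} and \ref{lem:lowerpsi}, the computed value is positive at every grid point $c\le J-\epsilon$ and negative at every grid point $c\ge J+\epsilon$. Since $|J|\le3\Gamma$, the grid contains a point of $[J+\epsilon,J+2\epsilon)$. Thus $|\widehat J-J|<2\epsilon$, and dividing by four gives the result.
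\end{proof}

\subsection{Nearly Indistinguishable Models}\label{sec:hard}

Let $d\ge2$, $p\ge2d$ and $0<\alpha\le\beta$, and put $B=\beta(d-1)$. A \emph{block} consists of two cliques, on vertices $1,\dots,d$ and $1',\dots,d'$, joined by the matching edges $(i,i')$. Clique edges have coupling $\beta$ and matching edges have coupling $\alpha$. Let $\mu_0$ be the zero-field model with $k=\lfloor p/(2d)\rfloor$ disjoint blocks, any remaining vertices being isolated.

In each block choose $r=\lfloor d/2\rfloor$ disjoint pairs $\{i,j\}\subset\{1,\dots,d\}$, called \emph{switches}. There are $N=kr$ switches in total. Turning on a switch replaces the edges $(i,i'),(j,j')$ by $(i,j'),(j,i')$. This defines models $\mu_\omega\in\mathcal I(p,d,\alpha,\beta)$ for $\omega\in\{0,1\}^N$, and their graphs are distinct.

For a switch $\ell=\{i,j\}$ let
\[
Y_\ell=(\sigma_i-\sigma_j)(\sigma_{i'}-\sigma_{j'})\in\{0,\pm4\}.
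\]
Turning on $\ell$ amounts to exchanging the labels $i'$ and $j'$. This exchange preserves the partition function, reverses the sign of $Y_\ell$, and leaves the other $Y_{\ell'}$ unchanged. Therefore
\begin{equation}\label{eq:family}
\mu_\omega(\underline\sigma)=\mu_0(\underline\sigma)\exp\Big(-\alpha\sum_\ell\omega_\ell Y_\ell\Big),
\end{equation}
and the joint law of the variables $|Y_\ell|$ does not depend on $\omega$. By symmetry, $q=\mu_0(Y_\ell\ne0)$ does not depend on $\ell$.

A sample says something about a switch only if there is a disagreement in each of the two cliques. We first bound the probability of one disagreement.

\begin{lem}\label{lem:clique}
In the zero-field model on a single clique with $d$ vertices and couplings $\beta$,
\[
\Prob[\sigma_1\ne\sigma_2]\le e^{10}e^{-2B}.
\]
\end{lem}

\begin{proof}
A configuration with $j$ negative spins has weight $e^{-2\beta j(d-j)}$ relative to a constant configuration. Hence $\Prob[\sigma_1\ne\sigma_2]\le2^de^{-2B}$, which settles the case $d\le10$. The case $B\le5$ is trivial, so assume $d>10$ and $B>5$.

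Let $\kappa\le d/2$ be the number of spins in the minority, and put $S=\E[\kappa\one\{\kappa\le d/4\}]$. By exchangeability,
\[
\Prob[\sigma_1\ne\sigma_2]=\E\,\frac{2\kappa(d-\kappa)}{d(d-1)}\le\frac{2\E\kappa}d\le\frac{2S}d+\Prob[\kappa>d/4].
\]
The last probability is at most $2^de^{-3\beta d^2/8}\le e^{d(\ln2-3B/8)}\le e^{-dB/5}\le e^{-2B}$.

For $1\le j\le d/4$, the ratio of consecutive probabilities gives
\begin{align*}
j\,\Prob[\kappa=j]&=(d-j+1)\,e^{-2B}e^{4\beta(j-1)}\,\Prob[\kappa=j-1]\\
&\le de^{-2B}\big(1+4\beta(j-1)e^B\big)\Prob[\kappa=j-1].
\end{align*}
Here we used $e^y\le1+ye^y$ with $y=4\beta(j-1)\le B$. Summing over $j$ and using $\beta d\le2B$, we obtain
\[
S\le de^{-2B}+8Be^{-B}S\le de^{-2B}+S/2 .
\]
Thus $S\le2de^{-2B}$ and $\Prob[\sigma_1\ne\sigma_2]\le5e^{-2B}$.
\end{proof}

Requiring a disagreement in both cliques squares this bound, whatever the strength of the matching.

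\begin{lem}\label{lem:q}
We have $q\le\frac12$ and $q\le\bar q:=4e^{20}e^{-4B}$.
\end{lem}

\begin{proof}
We use two standard facts \cite[Chs.~1 and 3]{Grim}. First, a zero-field ferromagnetic Ising model is obtained by drawing a random-cluster configuration, with cluster weight $2$ and edge parameters $1-e^{-2\theta^*_{ij}}$, and assigning independent uniform signs to the clusters. Second, this random-cluster measure is stochastically increasing in each edge parameter.

By the first fact, $\Prob[\sigma_i\ne\sigma_j]=\frac12\Prob[i\not\leftrightarrow j]$, where $\leftrightarrow$ means lying in the same cluster. This gives $q\le\frac12$. It also gives $q\le\Prob[i\not\leftrightarrow j,\ i'\not\leftrightarrow j']$. The latter event is decreasing, so its probability can only grow when the matching couplings are set to zero. The two cliques are then independent, and by Lemma~\ref{lem:clique} the probability is at most $(2e^{10}e^{-2B})^2$.
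\end{proof}

It remains to turn this estimate into a bound on the number of samples.

\begin{lem}\label{lem:testing}
Let $\delta\le\frac1{10}$. Suppose that, for every $\omega$, an estimator recovers $\omega$ from $n$ samples of $\mu_\omega$ with probability at least $1-\delta$. Then
\[
n\ge\frac{\max(1,\alpha^{-2})}{48\,\bar q}\ln\frac p\delta .
\]
\end{lem}

\begin{proof}
\emph{Case $\alpha\le1$.} Let $\mu_\ell$ be the model in which only switch $\ell$ is on. The label exchange and \eqref{eq:family} give $\mu_0(Y_\ell=-4)=\mu_\ell(Y_\ell=4)=e^{-4\alpha}\mu_0(Y_\ell=4)$. Hence
\[
\mathrm{KL}(\mu_\ell\,\|\,\mu_0)=-\alpha\,\E_{\mu_\ell}[Y_\ell]=\alpha\,\E_{\mu_0}[Y_\ell]=4\alpha q\tanh(2\alpha)\le8\alpha^2\bar q .
\]
Under $\mu_0$, the $N$ wrong answers $\mu_\ell$ have total probability at most $\delta$. One of them thus has probability at most $\delta/N$. The same answer has probability at least $1-\delta$ under $\mu_\ell$. The data-processing inequality gives
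\[
8\alpha^2\bar q\,n\ge(1-\delta)\ln\frac N\delta-\ln2\ge\frac12\ln\frac N\delta .
\]
Since $k\ge p/(4d)$ and $r\ge d/3$, we have $N\ge\max(1,p/12)$. So $\ln(p/\delta)\le3\ln(N/\delta)$, and the claim follows.

\emph{Case $\alpha>1$.} Call a switch \emph{silent} if $Y_\ell=0$ in all $n$ samples. This has probability $\rho=(1-q)^n\ge e^{-2\bar qn}$. By \eqref{eq:family}, the likelihood does not depend on the position of a silent switch. For uniformly random $\omega$, the estimator therefore errs with conditional probability at least $\frac12$ whenever some switch is silent. It follows that
\begin{equation}\label{eq:silent}
\Prob[\text{some switch is silent}]\le2\delta\le\tfrac15 .
\end{equation}
Different blocks are independent, so $1-2\delta\le(1-\rho)^k\le e^{-k\rho}$. This gives $k\rho\le3\delta$ and, because $k/\delta\ge10$,
\begin{equation}\label{eq:lnk}
4\bar qn\ge2\ln\frac{k}{3\delta}\ge\ln\frac k\delta\ge\ln10 .
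\end{equation}

We next show that $4\bar qn\ge\ln d$ when $d\ge30$. Let $q_2=\mu_0(Y_\ell\ne0,\,Y_{\ell'}\ne0)$ for two distinct switches of one block. On this event each clique has at least two spins of each sign. Comparison with the constant configuration of the block gives
\[
q_2\le\Big(\sum_{j=2}^{d-2}\binom dje^{-2\beta j(d-j)}\Big)^2\le e^{-6B}.
\]
To check the last step, recall that $\beta\ge\alpha>1$ and $d\ge30$. The concave function $j\mapsto j(2\beta(d-j)-\ln d)$ is then at least $3B+\ln d$ at $j=2$ and at $j=d/2$. By the symmetry $j\leftrightarrow d-j$, every term of the sum is at most $e^{-3B}/d$.

Suppose that $4\bar qn<\ln d$. Then $\rho\ge d^{-1/2}$ and $4nq_2\le e^{-2B}\ln d\le1$. The number $T$ of silent switches in the first block has mean $r\rho\ge1$. Since $q\le\frac12$, two given switches of this block are both silent with probability
\[
(1-2q+q_2)^n\le\rho^2(1+4q_2)^n\le e\rho^2 .
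\]
Hence $\E[T^2]\le\E T+e(\E T)^2$, and $\Prob[T>0]\ge(\E T)^2/\E[T^2]\ge1/(1+e)>\frac15$. This contradicts \eqref{eq:silent}.

We conclude that $\ln(4d)\le12\bar qn$ for all $d\ge2$. For $d\ge30$ this follows from the bound just proved, and for $d<30$ from \eqref{eq:lnk}. Therefore $\ln(p/\delta)\le\ln(k/\delta)+\ln(4d)\le16\bar qn$.
\end{proof}

\subsection{Proofs of the Main Theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{th:error} (Entrywise Error of PSE)]
By Lemmas \ref{lem:first} and \ref{lem:second}, both conditions hold for a given pair with probability at least $1-28p^2e^{-8L}$. They hold for all pairs at once except with probability at most $14p^4(\delta/p)^8\le\delta$. Proposition~\ref{prop:main} then gives the error bound. For models of width at most $\gamma$, take $\Gamma=\max(8,2\gamma)$.

For the running time, note that \eqref{eq:n} implies $e^{2\Gamma}\le n$ and $1/\epsilon\le n$. PSE solves $O(p^2\Gamma/\epsilon)$ convex programs in $p-1$ variables. Each feasible set contains the $\ell_1$-ball of radius $\epsilon/60$ about the origin and lies in the $\ell_1$-ball of radius $6\Gamma$. On that set the objective is $O(n)$-Lipschitz in the $\ell_1$-norm. Values, subgradients and separating hyperplanes cost $O(np)$ operations. The ellipsoid method \cite{GLS} therefore reaches accuracy $1/n$ in time polynomial in $n$ and $p$.
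\end{proof}

\begin{proof}[Proof of Theorem \ref{th:structure} (Structure Learning with PSE)]
The model is $\Gamma$-bounded, and $e^{2\Gamma}\le e^{16}e^{4\beta(d-1)}$. So Theorem~\ref{th:error} applies if $C'=e^{16}C$. On its event of success, every non-edge has $|\widehat\theta_{uv}|<\epsilon/2$ and every edge has $|\widehat\theta_{uv}|>\alpha-\epsilon/2\ge\epsilon/2$. The argument for bounded width is identical.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower} (Matching Lower Bounds)]
The graph of $\mu_\omega$ determines $\omega$, so part (a) follows from Lemma~\ref{lem:testing}. For part (b), use the same family with $d=2$, $\alpha=\epsilon$ and $\beta=\gamma-\epsilon\ge\alpha$. Its models have width $\gamma$, and $e^{4B}\ge e^{-4}e^{4\gamma}$. Estimates of the couplings with error less than $\epsilon/2$ determine the graph by thresholding. Lemma~\ref{lem:testing} therefore gives both claims.
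\end{proof}

\section{A Six-Spin Example}\label{sec:example}

The mechanism behind the lower bound can be checked by hand. Take triangles on $\{1,2,3\}$ and $\{1',2',3'\}$ with couplings $\beta\ge1$. Join them by three edges of coupling $\alpha=1$, using either $(1,1'),(2,2'),(3,3')$ or $(1,2'),(2,1'),(3,3')$. Both models have degree $d=3$, and their partition functions are equal.

The two energies differ by $(\sigma_1-\sigma_2)(\sigma_{1'}-\sigma_{2'})$. The models thus assign the same probability to every configuration in which at least one triangle is constant. Each of the other $36$ configurations violates four edges of coupling $\beta$, so its probability is at most $e^{-8\beta}$. The total variation distance is therefore at most $36e^{-8\beta}$. Telling the two models apart takes $\Omega(e^{8\beta})=\Omega(e^{4\beta(d-1)})$ samples, even when both are known in advance. Adding isolated spins changes nothing.

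This conflicts with \cite[Thm.~2]{GNS}, presented there as an extension of \cite[Thm.~3(a)]{SW}. That statement asserts that $O(d\,e^{2\beta d}\sinh^{-2}(\alpha/4)\ln p)$ samples suffice when each candidate graph carries known couplings. For the two models above it would give $O(e^{6\beta})$, so it cannot hold as written. None of our proofs relies on it, and the example does not bear on the lower bounds in those papers.

\section{Conclusions and Open Questions}\label{sec:conclusion}

The worst-case cost of learning an Ising model is set by the probability that two spins fluctuate together. The switched cliques show that such events must be observed. The Pair Screening Estimator shows that, up to a constant factor, observing them is enough, and that the computation takes polynomial time.

Three limitations remain. Our universal constants are very large, and we make no claim about practical performance. PSE solves convex programs for every pair of spins, so it is slower than the methods of \cite{KM,WSD,VML}, whose running time is nearly quadratic in $p$. We do not know whether the minimax sample size can be reached at that speed. Finally, for the class $\mathcal I(p,2,\alpha,\beta)$ our lower bound holds but our upper bound does not match it. It would also be interesting to find the exact exponent for larger alphabets and higher-order interactions.

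\end{document}
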